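# Online Maximum Likelihood Survives Particle Path Degeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the simplest particle method for online learning in state-space models, in which each of $N$ particles carries the complete-data score of its own ancestral line. The method is widely regarded as unusable over long horizons, because resampling collapses these lines and the large-$N$ variance of its score estimate grows quadratically in time. We prove that it nevertheless converges, and we determine exactly what the collapse costs. Under mixing and smoothness conditions that allow singular transitions, the mean squared gradient after $T$ observations is $O(T^{-1/2}+N^{-2})$, for $N$ up to nearly $\sqrt T$. The averaged iterates are asymptotically normal, and degeneracy adds precisely the missing information to the covariance of the gradient noise. We also find the curve along which the error of the score estimate passes from quadratic to linear growth.

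## 1 Introduction

State-space models are fitted to streaming data throughout statistics and machine learning, from tracking and finance to sequential generative modelling. The natural learning rule is recursive maximum likelihood (RML), which takes a gradient step on each new predictive log-likelihood (Le Gland and Mevel, 1997). This gradient involves an expectation over the whole latent path, and it is usually approximated with particles.

The cheapest approximation lets every particle inherit the accumulated score of its parent (Cérou et al., 2001; Doucet and Tadić, 2003; Poyiadjis et al., 2011). We call it the *genealogical* estimate. Resampling eventually leaves all particles with a single ancestor, a phenomenon known as path degeneracy. Poyiadjis et al. (2011) showed that the asymptotic variance at time $n$ is at least of order $n^2/N$, and the survey of Kantas et al. (2015, Section 3.2.2) concludes that the estimate is "unsuitable for some on-line likelihood based parameter estimation schemes". A series of replacements followed. However, the lower bound sends $N\to\infty$ at fixed $n$, whereas an online learner operates at $n\gg N$. This leaves open whether genealogical RML converges, and how much accuracy is lost to degeneracy.

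We answer both questions for the unmodified algorithm. Our contributions are:

**(C1)** We prove that the genealogical gradient has moments bounded uniformly in both $n$ and $N$, even when the parameter is driven by the particles themselves. At a frozen parameter, we compute the exact transition from quadratic to linear error growth.

**(C2)** We prove a finite-time convergence bound for genealogical RML, with constants independent of $N$ and no concavity assumption. It covers models with singular transitions, for which backward smoothing gives no improvement on the genealogy.

**(C3)** We identify the statistical price of degeneracy. In a well-specified model with observed information $I$ and complete-data information $I_c$, the averaged iterates have asymptotic covariance $I^{-1}I_cI^{-1}$. Within the range of the theorem, adding particles leaves this unchanged, while splitting them into $K$ filters divides the excess over $I^{-1}$ by $K$.

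Section 2 describes the problem and earlier work. Section 3 defines the particle system and states its stability. Section 4 contains the convergence results, and Section 5 draws out their consequences for algorithms. Proofs are in the appendix.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $v^{\otimes2}=vv^\top$, $\nu(f)=\int f\,d\nu$ and $\operatorname{osc}f=\sup_{x,x'}|f(x)-f(x')|$. Expectation given the entire observation sequence is $\mathbb E^Y$, and $\|Z\|_p=(\mathbb E^Y|Z|^p)^{1/p}$. Bounds on $\|\cdot\|_p$ that are uniform in the data also hold unconditionally. Constants $C,c>0$ and $\rho\in(0,1)$ may change between lines. They depend only on the parameter dimension and on the constants in the assumptions, never on $n$, $N$, $K$, $T$ or $p$.

## 2 Background

### 2.1 Online Learning in State-Space Models

Let $\mathsf X,\mathsf Y$ be Polish spaces and $\theta\in\mathbb R^d$. The latent chain starts at a fixed point $x_\circ$ and has transition kernel
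$$P_\theta(x,dx')=q_\theta(x,x')\,\mu(x,dx').$$
The reference kernel $\mu$ does not depend on $\theta$. It may depend on $x$, so transitions from different states may be mutually singular. Given $X_n=x$, the observation $Y_n$ has density $g_\theta(x,\cdot)$. The data $(Y_n)_{n\in\mathbb Z}$, of which $Y_1,Y_2,\dots$ are observed, need not come from the model. The objective is
$$\ell(\theta)=\lim_{n\to\infty}n^{-1}\,\mathbb E\log p_\theta(Y_{1:n}).$$
With $s_\theta(x,x',y)=\nabla_\theta\log[q_\theta(x,x')g_\theta(x',y)]$, Fisher's identity gives
$$\nabla\log p_\theta(Y_{1:n})=\mathbb E_\theta\Big[\sum_{k=1}^n s_\theta(X_{k-1},X_k,Y_k)\,\Big|\,Y_{1:n}\Big].\tag{1}$$

### 2.2 Related Work

Existing guarantees for approximating (1) online avoid the genealogy. Averaging over all possible parents costs $O(N^2)$ per step and is stable at a frozen parameter (Poyiadjis et al., 2011; Del Moral et al., 2015). For RML built on that estimate, Tadić and Doucet (2021) prove almost sure convergence to a neighbourhood of the stationary set. Theirs is the closest learning result to ours. It is asymptotic, and it requires a transition density bounded above and below. Cheaper alternatives use backward sampling (Olsson and Westerborn, 2017), coupled proposals (Dau and Chopin, 2023), a fixed lag (Olsson et al., 2008), shrinkage (Nemeth et al., 2016) or semi-online importance sampling (Gao et al., 2025). We know of no earlier convergence theorem for genealogical RML.

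We do not claim as new the heuristic that quadratic growth must stop once the lines have merged; see the discussions of genealogy tracking in Chopin and Papaspiliopoulos (2020) and Dau and Chopin (2023). At a frozen parameter, coalescence times are studied by Jacob et al. (2015) and Koskela et al. (2020), and likelihood estimates with $n\propto N$ by Bérard et al. (2014). In that setting the ancestral line can also be described by backward kernels (Del Moral et al., 2010). During learning, the genealogy feeds back into the parameter, and these results do not apply.

Our proof uses the look-ahead eigenfunctions of Whiteley and Lee (2014) as an analytical device, and the local-error expansions of Del Moral (2004). The guiding picture comes from neutral population genetics, where an inherited trait keeps a spread of order $\sqrt N$ while its mean wanders diffusively (Moran, 1975; Kingman, 1976). The main work is to establish this picture under selection of order one and feedback through $\theta$. The final optimisation arguments follow Gordin (1969), Karimi et al. (2019) and Polyak and Juditsky (1992).

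## 3 Genealogical Recursive Maximum Likelihood

### 3.1 The coupled particle and parameter dynamics

A filter starts from $\xi_0^i=x_\circ$, $\alpha_0^i=0$, $W_0^i=1/N$ and $S_0=0$. At time $n$, independently for $i=1,\dots,N$, it draws a parent $a_n^i$ from the weights $W_{n-1}$ and sets
$$
\begin{aligned}
\xi_n^i&\sim P_{\theta_{n-1}}\big(\xi_{n-1}^{a_n^i},\cdot\big), &
\alpha_n^i&=\alpha_{n-1}^{a_n^i}+s_{\theta_{n-1}}\big(\xi_{n-1}^{a_n^i},\xi_n^i,Y_n\big),\\
W_n^i&\propto g_{\theta_{n-1}}(\xi_n^i,Y_n), &
S_n&=\textstyle\sum_i W_n^i\alpha_n^i .
\end{aligned}\tag{2}
$$
We run $K\ge1$ such filters, with independent random numbers and a common parameter. Starting from a deterministic $\theta_0$, the update is
$$\theta_n=\theta_{n-1}+\gamma_nG_n,\qquad G_n=\frac1K\sum_{j=1}^K\big(S_n^{(j)}-S_{n-1}^{(j)}\big).\tag{3}$$

**A1 (Mixing).** *There are $\varepsilon\in(0,1)$ and $k_0\ge1$ such that $\varepsilon\le g_\theta\le\varepsilon^{-1}$ and $P_\theta^{k_0}(x,\cdot)\ge\varepsilon P_\theta^{k_0}(x',\cdot)$ for all $\theta,x,x'$.*

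**A2 (Smoothness).** *The functions $\log q_\theta$ and $\log g_\theta$ are finite and $C^2$ in $\theta$, with uniformly bounded first and second derivatives.*

Uniformity over $\mathbb R^d$ can be arranged by mapping $\theta$ smoothly into a compact parameter set. Write $Q_{n,\theta}(x,dx')=P_\theta(x,dx')g_\theta(x',Y_n)$. The following is a differentiable version of a standard construction.

**Proposition 1.** *Under A1–A2, there are positive functions $h_{n,\theta}$, with $h_{n,\theta}(x_\circ)=1$, and positive numbers $\lambda_n(\theta)$ such that*
$$\bar Q_{n,\theta}(x,dx'):=\frac{Q_{n,\theta}(x,dx')\,h_{n,\theta}(x')}{\lambda_n(\theta)\,h_{n-1,\theta}(x)}$$
*is a Markov kernel, and the following hold.*

1. *The quantities $\log h_{n,\theta}$, $\log\lambda_n(\theta)$ and their first two $\theta$-derivatives are bounded by $C$. They are fixed functions of $(Y_n,Y_{n+1},\dots)$, and changing the data after time $n+k$ changes them by at most $C\rho^k$.*
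2. *The difference $\log p_\theta(Y_{1:n}\mid X_0=x)-\sum_{k=1}^n\log\lambda_k(\theta)$ and its first two derivatives are bounded by $C$.*
3. *For bounded $f$, $\operatorname{osc}(\bar Q_{k+1,\theta}\cdots\bar Q_{n,\theta}f)\le C\rho^{n-k}\operatorname{osc}f$.*

The proof is in Appendix A.1. The kernels $\bar Q_{n,\theta}$ describe the latent chain given all the data. Put
$$\zeta_n(\theta)=\nabla\log\lambda_n(\theta),\qquad u_{n,\theta}=\nabla_\theta\log h_{n,\theta},$$
$$e_{n,\theta}(x,x')=s_\theta(x,x',Y_n)+u_{n,\theta}(x')-u_{n-1,\theta}(x)-\zeta_n(\theta).$$
The bounded function $e_{n,\theta}$ is the score of $\bar Q_{n,\theta}$, so
$$\int e_{n,\theta}(x,x')\,\bar Q_{n,\theta}(x,dx')=0.\tag{4}$$

Let $\mathcal F_n$ be generated by all the data and by all particles and parent labels up to time $n$. An $(\mathcal F_n)$-adapted sequence $(\theta_n)$ is *slow* if $|\theta_n-\theta_{n-1}|\le1/N$ for all $n$. It may otherwise depend on the particles in any way.

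**Theorem 1 (Uniform stability).** *Assume A1–A2, and run (2) along a slow sequence. For every observation sequence,*
$$S_n-S_{n-1}=\zeta_n(\theta_{n-1})+M_n+b_n+r_n-r_{n-1},$$
*where $(M_n)$ is an $(\mathcal F_n)$-martingale difference sequence, $r_0=0$, and for all $p\ge2$,*
$$\|M_n\|_p\le Cp^2\sqrt{\frac{n\wedge N}{N}},\qquad \|b_n\|_p\le\frac{Cp^2}{N},\qquad\|r_n\|_p\le Cp^2 .$$

Appendix A.2 gives the proof. The gradient noise can grow for about $N$ steps, after which it is bounded at a level independent of $N$.

### 3.2 Existing methods as special cases

**Path-space RML.** Taking $K=1$ gives RML with the linear-cost score estimate of Poyiadjis et al. (2011).

**Differentiable particle filters.** Taking $K=1$ and $\gamma_n=0$ gives the score estimate itself. This is also the output of automatic differentiation through the stop-gradient filter of Ścibior and Wood (2021).

## 4 Analysis

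We now add an assumption on the data, which holds for stationary data from the model (Appendix B).

**A3 (Data).** *The sequence $(Y_n)$ is stationary, and $|\mathbb P(E\mid Y_{\le0})-\mathbb P(E)|\le C\rho^k$ for all $k\ge1$ and $E\in\sigma(Y_{\ge k})$.*

By Proposition 1, $\ell=\mathbb E\log\lambda_1$ is bounded together with its first two derivatives, and $\nabla\ell=\mathbb E\zeta_1$. Let $\sigma_{n,\theta}=\lim_{k\to-\infty}\delta_{x_\circ}\bar Q_{k,\theta}\cdots\bar Q_{n,\theta}$ be the smoothing marginal. With $g_\theta=g_\theta(\cdot,Y_n)$, define
$$J_n(\theta)=(\sigma_{n-1,\theta}\otimes\bar Q_{n,\theta})(e_{n,\theta}^{\otimes2}),\qquad
\chi_n(\theta)=\sigma_{n,\theta}(g_\theta h_{n,\theta})\;\sigma_{n,\theta}\Big(\frac1{g_\theta h_{n,\theta}}\Big)\ge1,$$
and set
$$J(\theta)=\mathbb EJ_1(\theta),\qquad\chi(\theta)=\mathbb E\chi_1(\theta),\qquad\Sigma(\theta)=\lim_{n\to\infty} n^{-1}\operatorname{Cov}\big(\nabla\log p_\theta(Y_{1:n})\big).$$
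The last limit exists by (18) below. The matrix $J$ is the *missing information*: the posterior covariance of the complete-data score per unit time.

**Theorem 2 (From quadratic to linear growth).** *Assume A1–A3, freeze $\theta_n\equiv\theta$, and let $\mathcal E_n=S_n-\nabla\log p_\theta(Y_{1:n})$. Then*
$$\mathbb E^Y|\mathcal E_n|^2\le C\Big(1+\min\Big\{\frac{n^2}N,n\Big\}+\frac{n^2}{N^2}\Big).$$
*If $N\to\infty$ and $n/N\to t\in(0,\infty)$, then almost surely*
$$\frac1n\,\mathbb E^Y\mathcal E_n^{\otimes2}\longrightarrow\Big(1-\frac{1-e^{-\chi(\theta)t}}{\chi(\theta)t}\Big)J(\theta).$$
*If instead $N\to\infty$ and $N\ll n\ll N^2$, the limit is $J(\theta)$.*

The proof is in Appendix A.3. For small $t$ the formula gives $\chi Jn^2/(2N)$, in agreement with the known quadratic law. That law describes only the first $N/\chi$ or so steps.

For learning, we ask that the parameter move little during this time.

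**A4 (Step sizes).** *The positive sequence $(\gamma_n)$ is non-increasing, and $\gamma_nN\log^2(2nN)\le c_0$ for $n\le T$. Here $c_0$ is a sufficiently small constant determined by A1–A2.*

**Theorem 3 (Convergence of genealogical RML).** *Under A1–A4, the iterates of (2)–(3) satisfy*
$$\frac{\sum_{n=1}^T\gamma_n\,\mathbb E|\nabla\ell(\theta_{n-1})|^2}{\sum_{n=1}^T\gamma_n}\le C\,\frac{1+\sum_{n=1}^T\gamma_n^2}{\sum_{n=1}^T\gamma_n}+\frac C{N^2}.$$

See Appendix A.4. With $\gamma_n=T^{-1/2}$ and $N\le c\sqrt T/\log^2T$, the bound is $O(T^{-1/2}+N^{-2})$. Thus $T^{1/4}$ particles attain the usual rate of stochastic gradient ascent with unbiased gradients. For fixed $N$, the steps $\gamma_n=c\,n^{-2/3}/(N\log^2 2N)$ satisfy A4 for every $T$, and the bound tends to $C/N^2$. Degeneracy therefore causes no deterioration over an infinite horizon.

**A5 (Non-degenerate maximum).** *There are $\theta_\star$ and $H\succ0$ such that $\nabla\ell(\theta)=-H(\theta-\theta_\star)+O(|\theta-\theta_\star|^2)$.*

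**Theorem 4 (The price of degeneracy).** *Assume A1–A3 and A5. Fix $K$ and $1/2<\kappa_1<\kappa_2<1$. For horizon $T$, take $N=\lceil T^{\kappa_1}\rceil$ and $\gamma_n\equiv T^{-\kappa_2}$. Let $\bar\theta_T$ be the average of $\theta_n$ over $T_0\le n<T$, where $T_0=\lceil T^{(1+\kappa_2)/2}\rceil$. There is $\delta>0$ such that, whenever $|\theta_0-\theta_\star|\le\delta$,*
$$\sqrt T(\bar\theta_T-\theta_\star)\Longrightarrow\mathcal N\Big(0,\;H^{-1}\Big[\Sigma(\theta_\star)+\frac{J(\theta_\star)}K\Big]H^{-1}\Big).$$

The proof is in Appendix A.5. The lower bound on $\kappa_1$ makes the $O(1/N)$ bias negligible. The limit does not depend on $\kappa_1$.

## 5 Algorithms and Examples

### 5.1 Splitting the Particle Budget

In a well-specified model, $H=\Sigma=I$ and $J=I_c-I$ (Appendix B). The covariance in Theorem 4 becomes
$$I^{-1}+\frac1K\,I^{-1}(I_c-I)I^{-1}.\tag{5}$$
One filter with $KN$ particles and $K$ filters with $N$ particles have the same cost, but the excess covariance of the second arrangement is $K$ times smaller. Splitting particles into islands is a familiar device for parallel computation (Vergé et al., 2015). Here it brings the estimator arbitrarily close to the Cramér–Rao bound, without any backward sampling.

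For an explicit case, let $\mathsf X=\mathsf Y=\{\pm1\}$ with uniform reference measures. Take $q_\theta(x,x')=1+\tfrac12x'\tanh2\theta$ and $g(x,y)=1+\varrho xy$, with $0<\varrho<1$. At $\theta_\star=0$ we have $h\equiv1$ and $s=x'$, so
$$I_c=1,\qquad I=\varrho^2,\qquad J=1-\varrho^2,\qquad\chi=1+\varrho^2 .$$
A single filter has asymptotic variance $\varrho^{-4}$, against the optimum $\varrho^{-2}$. Using $\lceil\varrho^{-2}\rceil$ filters comes within a factor of two of the optimum.

### 5.2 Models with Singular Transitions

Consider the second-order model $Z_n=F_\theta(Z_{n-1},Z_{n-2})+\text{noise}$ on the circle, observed as $Y_n=Z_n+\text{noise}$. Let both noises be von Mises, and let $F_\theta$ have two bounded continuous $\theta$-derivatives. For the state $X_n=(Z_n,Z_{n-1})$, take $\mu((z,z'),\cdot)=\mathrm{Unif}\otimes\delta_z$. Then A1–A2 hold with $k_0=2$.

For $n\ge2$, each particle almost surely has only one compatible parent. One-step backward averaging and backward sampling therefore reduce to (2), and their stability theory does not apply. Theorems 1–4 do cover this model.

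## 6 Conclusion

Path degeneracy does not prevent online maximum likelihood. The coalescence that destroys the particle approximation of the distant past also limits the spread of the inherited scores, and this keeps the gradient noise bounded. What remains is a bias of order $1/N$ and extra noise whose covariance is the missing information.

### 6.1 Limitations and Future Work

A1–A2 are strong, as is usual in time-uniform particle theory, and they exclude most models on unbounded spaces. We do not know whether the restriction on $\gamma_nN$ in A4 is necessary. Theorem 4 is local, and it lets $N$ grow with the horizon. Our analysis also assumes multinomial resampling at every step, and other resampling schemes remain to be treated.

# Appendix

## A Proofs of main results

We use three classical facts, with $p\ge2$. For the last two, see Hall and Heyde (1980).

- **Marcinkiewicz–Zygmund.** For i.i.d. centred $Z_i$, $\|\sum_{i\le N}Z_i\|_p\le C\sqrt{pN}\|Z_1\|_p$.
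- **Burkholder.** For martingale differences $Z_i$, $\|\sum_iZ_i\|_p\le C_p(\sum_i\|Z_i\|_p^2)^{1/2}$.
- **Martingale central limit theorem.** Suppose that an array of martingale differences $Z_{T,i}$ has uniformly bounded fourth moments, and that the averages over $i\le T$ of its conditional covariances converge in probability to a deterministic matrix. Then $T^{-1/2}\sum_{i\le T}Z_{T,i}$ converges in law to the centred normal distribution with that covariance.

### A.1 Proof of Proposition 1

Suppress $\theta$ and write $Q_{n,T}=Q_{n+1}\cdots Q_T$. By A1,
$$Q_{k,k+k_0}(x,\cdot)\ge\varepsilon^{2k_0+1}Q_{k,k+k_0}(x',\cdot).$$
After weighting by any positive function of the endpoint and normalising, the same inequality holds with constant $\varepsilon^{4k_0+2}$. Hence the latent chain given $X_n=x$ and $Y_{n+1:T}$ forgets its past geometrically in total variation, uniformly in all arguments. Denote its expectation by $E_{n,x}$.

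Let $L_{n,T}(x)=\log Q_{n,T}1(x)$ and $\varphi=Q_{T+1}1$. The function $\varphi$ takes values in $[\varepsilon,\varepsilon^{-1}]$ and has two bounded $\theta$-derivatives. We have
$$L_{n,T+1}(x)-L_{n,T}(x)=\log E_{n,x}\varphi(X_T).$$
The quantity $E_{n,x}\varphi(X_T)$ and its first two derivatives are sums of $O((T-n+1)^2)$ joint cumulants of order at most three. In each, one argument is $\varphi(X_T)$ or one of its derivatives. The others are of the form $s_\theta(X_{k-1},X_k,Y_k)$ or its derivative.

Consider a cumulant whose earliest time index is $j$. Splitting its arguments at the largest time gap shows that it is $O(\rho^{(T-j)/2})$. By forgetting, it depends on the starting point by $O(\rho^{j-n})$. The smaller of these two bounds is $O(\rho^{(T-n)/3})$. The same comparison applies to the starts $(n-1,x_\circ)$ and $(n,x_\circ)$, where the additional cumulants have $j=n$.

It follows that the increments in $T$ of
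$$L_{n,T}(x)-L_{n,T}(x_\circ)\qquad\text{and}\qquad L_{n-1,T}(x_\circ)-L_{n,T}(x_\circ),$$
and of their first two derivatives, are $O((T-n+1)^2\rho^{(T-n)/3})$. Define $\log h_n(x)$ and $\log\lambda_n$ as the respective limits. This proves item 1, and passing to the limit gives $Q_nh_n=\lambda_nh_{n-1}$. Item 2 follows from the telescoping identity $L_{0,n}(x_\circ)=\sum_{k=1}^n(L_{k-1,n}-L_{k,n})(x_\circ)$ and the geometric convergence. Item 3 follows from the minorisation above, with endpoint weight $h_{k+k_0}$. ∎

### A.2 Proof of Theorem 1

Fix the data. Write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$ and $\theta_{-1}=\theta_0$. The *lineage* of a particle records its current state and the labels and states of its ancestors. A function of a shorter lineage is evaluated on the corresponding ancestor.

Let $\phi_n$ be the empirical measure of the lineages with weights $W_n^i$. Define the probability measures
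$$\pi_n\propto h_{n,\theta_{n-1}}(x_n)\,\phi_n,\qquad\pi_n^+\propto h_{n,\theta_n}(x_n)\,\phi_n,\qquad\nu_n=\pi_{n-1}^+\otimes\bar Q_{n,\theta_{n-1}}.$$
Given $\mathcal F_{n-1}$, the new lineages are i.i.d. with law $\eta_n=\phi_{n-1}\otimes P_{\theta_{n-1}}$. By the definition of $\bar Q$,
$$w_n:=\frac{d\nu_n}{d\eta_n}\propto g_{\theta_{n-1}}(x_n,Y_n)\,h_{n,\theta_{n-1}}(x_n),\qquad c\le w_n\le C.$$
So $\pi_n$ is a self-normalised importance sampling approximation of $\nu_n$. Slowness and Proposition 1 give
$$c\le\frac{d\pi_n^+}{d\pi_n}\le C,\qquad\Big|\frac{d\pi_n^+}{d\pi_n}-1\Big|\le\frac CN.\tag{6}$$
Since the score of $\bar Q_{n,\theta}$ is bounded,
$$|\bar Q_{n,\theta}f-\bar Q_{n,\vartheta}f|\le C(1\wedge|\theta-\vartheta|)\operatorname{osc}f.\tag{7}$$

On lineages, define the corrected score, its mean and its centred version:
$$\beta_n=\alpha_n+u_{n,\theta_{n-1}}(x_n)-\sum_{k=1}^n\zeta_k(\theta_{k-1}),\qquad m_n=\pi_n(\beta_n),\qquad\bar\beta_n=\beta_n-m_n.$$
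Then $\beta_0=0$, the function $\beta_n$ is $\mathcal F_{n-1}$-measurable, and
$$\beta_n-\beta_{n-1}=e_n+d_n,\tag{8}$$
where $e_n=e_{n,\theta_{n-1}}(x_{n-1},x_n)$ and $d_n=(u_{n-1,\theta_{n-1}}-u_{n-1,\theta_{n-2}})(x_{n-1})$. Note that $|d_n|\le C/N$.

**Lemma A.1 (One sampling step).** *Let $Z^1,\dots,Z^N$ be i.i.d. from $\eta$, let $w=d\nu/d\eta\in[c,C]$, and let $\pi\propto\sum_iw(Z^i)\delta_{Z^i}$. If $\nu(f)=0$ and $p\ge2$, then*
$$\mathbb E\pi(f)=-N^{-1}\operatorname{Cov}_\nu(w,f)+O(N^{-3/2}\nu|f|),$$
$$\|\pi(f)\|_p\le C\sqrt{p/N}\,(\nu|f|^p)^{1/p},\qquad\mathbb E|\pi(f)|^2\ge c\,\nu|f|^2/N.$$
*Moreover, the measure $\mathbb E\pi$ has density $1+O(1/N)$ with respect to $\nu$.*

*Proof.* By symmetry, $\mathbb E\pi$ has density $\psi(w)$ with respect to $\nu$, where $\psi(t)=\mathbb E[1/A]$ and $A=(t+\sum_{i\ge2}w(Z^i))/N$. Taking expectations in
$$1/A=1-(A-1)+(A-1)^2-(A-1)^3/A$$
gives $\psi(t)=1+(\nu(w)-t)/N+O(N^{-3/2})$. This proves the first and last claims. For the others, $\pi(f)$ is the centred i.i.d. average $N^{-1}\sum_iw(Z^i)f(Z^i)$ divided by a number in $[c,C]$. Apply Marcinkiewicz–Zygmund for the upper bound, and compute the variance for the lower bound. ∎

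**Lemma A.2 (Coalescence under feedback).** *For $k\le n$,*
$$\mathbb E^Y\pi_n^{\otimes2}(\text{the two ancestors at time }k\text{ differ})\le Ce^{-c(n-k)/N}.$$

*Proof.* Fix $\mathcal I\subset\{1,\dots,N\}$. Let $E$ be the set of lineages whose label at time $k$ is in $\mathcal I$, and let $F_j=\pi_j(E)$. For $j>k$, put $F=F_{j-1}$, $v=F(1-F)$, $\Delta=F_j-F$ and $F'=\nu_j(E)=\pi_{j-1}^+(E)$.

By (6), $|F'-F|\le Cv/N$ and $cv\le F'(1-F')\le Cv$. Lemma A.1, applied to $\mathbf 1_E-F'$, then gives
$$|\mathbb E_{j-1}\Delta|\le\frac{Cv}N,\qquad\mathbb E_{j-1}\Delta^2\ge\frac{cv}N-\frac{Cv}{N^2},\qquad\mathbb E_{j-1}|\Delta|^3\le\frac{Cv}{N^{3/2}}.$$
Use $e^z\ge1+z+z^2/2+z^3/6$. Choosing first a large constant $\tau$ and then a large constant $N_0$, we obtain $\mathbb E_{j-1}e^{\pm\tau\Delta}\ge1+v/N$ for $N\ge N_0$.

The function
$$\Phi(F)=(1-e^{-\tau F})(1-e^{-\tau(1-F)})=1+e^{-\tau}-e^{-\tau F}-e^{-\tau(1-F)}$$
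satisfies $(1-e^{-\tau})^2v\le\Phi(F)\le\tau^2v$. Therefore
$$\mathbb E_{j-1}\Phi(F_j)\le\Phi(F)-e^{-\tau}v/N\le(1-c/N)\Phi(F),$$
and $\mathbb E^YF_n(1-F_n)\le Ce^{-c(n-k)/N}$. The average of $F_n(1-F_n)$ over all subsets $\mathcal I$ is one quarter of the $\pi_n^{\otimes2}$-probability in the statement. This proves the lemma for $N\ge N_0$.

For $N<N_0$, at each step all particles choose the heaviest parent with conditional probability at least $N_0^{-N_0}$, which suffices. ∎

**Lemma A.3 (Spread of the inherited scores).** *For $p\ge2$, $(\mathbb E^Y\pi_n|\bar\beta_n|^p)^{1/p}\le Cp\sqrt{n\wedge N}$.*

*Proof.* Fix $k=n-r$ with $1\le r\le n$. For $t\in\mathbb R^d$, let $Z_j=\pi_j(e^{\langle t,\beta_j-\beta_k\rangle})$, so that $Z_k=1$. By Lemma A.1, (4), (6), (8) and Hoeffding's lemma,
$$\mathbb E_{j-1}Z_j\le(1+C/N)^2e^{C|t|^2+C|t|/N}Z_{j-1}\le e^{C(|t|^2+1/N)}Z_{j-1}.$$
Chernoff's bound in each coordinate gives $\mathbb E^Y\pi_n(|\beta_n-\beta_k|>z/2)\le Ce^{Cr/N-cz^2/r}$.

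Two lineages have the same $\beta_k$ if they share their ancestor at time $k$, or if $k=0$. Hence Lemma A.2 yields
$$\mathbb E^Y\pi_n^{\otimes2}(|\beta_n-\beta_n'|>z)\le C\,\mathbf 1_{r<n}\,e^{-cr/N}+Ce^{Cr/N-cz^2/r}.$$
If $n\le N$, take $r=n$. Otherwise take $r=n\wedge\lfloor c'z\sqrt N\rfloor$, for a small constant $c'$ and $z\ge2/c'$. In both cases the right side is at most $Ce^{-cz/\sqrt{n\wedge N}}$, and this bound is trivial for smaller $z$. Integrate the tail and use Jensen's inequality, $\pi_n|\bar\beta_n|^p\le\pi_n^{\otimes2}|\beta_n-\beta_n'|^p$. ∎

By (6) and (8), the same bound holds for $\beta_n-\nu_n(\beta_n)$ under $\nu_n$. Lemma A.1 therefore gives
$$\|m_n-\nu_n(\beta_n)\|_p\le Cp^{3/2}\sqrt{(n\wedge N)/N}.\tag{9}$$
Also $\|\nu_n(\beta_n)-m_{n-1}\|_p\le CpN^{-1/2}$ by (4), (6) and (8). Consequently
$$(\mathbb E^Y\pi_n|\bar\beta_n-\bar\beta_{n-1}|^p)^{1/p}\le Cp^{3/2}.\tag{10}$$

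The next lemma shows that selection on the current state barely acts on a slowly changing inherited quantity.

**Lemma A.4 (Inherited quantities are nearly neutral).** *Fix $p\ge2$. Let $B_k$ be $\mathcal F_k$-measurable functions of lineages of length $k$, with $B_0=0$ and, for all $k$,*
$$(\mathbb E^Y\pi_k|B_k|^p)^{1/p}\le A\sqrt N,\qquad(\mathbb E^Y\pi_k|B_k-B_{k-1}|^p)^{1/p}\le A.$$
*Let $f_\theta(x_n)$ be a non-random family, bounded by $C$ and $C$-Lipschitz in $\theta$. Then*
$$\|\operatorname{Cov}_{\pi_n}(f_{\theta_{n-1}},B_n)\|_p+\|\operatorname{Cov}_{\nu_n}(f_{\theta_{n-1}},B_{n-1})\|_p\le C\sqrt p\,A,\tag{11}$$
$$\|\mathbb E_{n-1}\pi_n(B_{n-1})-\pi_{n-1}(B_{n-1})\|_p\le C\sqrt p\,A/N.\tag{12}$$

*Proof.* Let $L=n\wedge\lceil\sqrt N\rceil$ and $\vartheta=\theta_{n-L}$. For $n-L<k\le n$, the parameter $\vartheta$ is $\mathcal F_{k-1}$-measurable and $|\theta_{k-1}-\vartheta|\le N^{-1/2}$. Replacing $f_{\theta_{n-1}}$ by $f_\vartheta$ in (11) therefore costs at most $CA$.

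Set $f^k=\bar Q_{k+1,\vartheta}\cdots\bar Q_{n,\vartheta}f_\vartheta$, so that $\operatorname{osc}f^k\le C\rho^{n-k}$. For each $k$ in this window, make three replacements:
$$\operatorname{Cov}_{\pi_k}(f^k,B_k)\to\operatorname{Cov}_{\pi_k}(f^k,B_{k-1})\to\operatorname{Cov}_{\nu_k}(f^k,B_{k-1})\to\operatorname{Cov}_{\pi_{k-1}}(f^{k-1},B_{k-1}).$$
Each costs at most $C\sqrt p\,A\operatorname{osc}f^k$ in $\|\cdot\|_p$.

- The first uses the bound on $B_k-B_{k-1}$.
- For the second, let $\tilde f,\tilde B$ be $f^k,B_{k-1}$ centred under $\nu_k$. The difference is $(\pi_k-\nu_k)(\tilde f\tilde B)-\pi_k(\tilde f)\pi_k(\tilde B)$. Apply Lemma A.1 and (6).
- For the third, note that $\operatorname{Cov}_{\nu_k}(f^k,B_{k-1})=\operatorname{Cov}_{\pi_{k-1}^+}(\bar Q_{k,\theta_{k-1}}f^k,B_{k-1})$. By (6) and (7), the difference is at most $CN^{-1/2}\operatorname{osc}(f^k)\,\pi_{k-1}|B_{k-1}|$.

The covariance left at time $n-L$ is zero if $L=n$. Otherwise its norm is at most $C\rho^{\sqrt N}A\sqrt N\le CA$. Summing the geometric series bounds both covariances in (11), since both occur in the chain of replacements.

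For (12), Lemma A.1 gives
$$\mathbb E_{n-1}\pi_n(B_{n-1})-\pi_{n-1}^+(B_{n-1})=-N^{-1}\operatorname{Cov}_{\nu_n}(w_n,B_{n-1})+O(N^{-3/2}\pi_{n-1}|B_{n-1}|).$$
Here $w_n$ is a bounded random scalar times $g_\theta h_{n,\theta}$ at $\theta=\theta_{n-1}$, so (11) applies. Next, $d\pi_{n-1}^+/d\pi_{n-1}$ is a bounded random scalar times $1+\langle\theta_{n-1}-\theta_{n-2},u_{n-1,\theta_{n-2}}\rangle+O(N^{-2})$. Thus
$$|(\pi_{n-1}^+-\pi_{n-1})(B_{n-1})|\le\frac CN\big|\operatorname{Cov}_{\pi_{n-1}}(u_{n-1,\theta_{n-2}},B_{n-1})\big|+\frac C{N^2}\pi_{n-1}|B_{n-1}|.$$
Applying (11) at time $n-1$ completes the proof. ∎

*Completion of the proof of Theorem 1.* By Lemma A.3 and (10), Lemma A.4 applies to $B_k=\bar\beta_k$ with $A=Cp^{3/2}$. Set
$$M_n=m_n-\mathbb E_{n-1}m_n,\qquad b_n=\mathbb E_{n-1}m_n-m_{n-1}.$$
The bound on $M_n$ follows from (9). By (8),
$$b_n=\mathbb E_{n-1}\pi_n(\bar\beta_{n-1})+\mathbb E_{n-1}\pi_n(e_n+d_n).$$
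The first term has norm at most $Cp^2/N$ by (12), because $\pi_{n-1}(\bar\beta_{n-1})=0$. The second is $O(1/N)$ by Lemma A.1 and (4).

Finally, $S_n=\phi_n(\alpha_n)=\sum_{k\le n}\zeta_k(\theta_{k-1})+m_n+r_n$, where
$$r_n=\frac{\operatorname{Cov}_{\pi_n}(1/h_{n,\theta_{n-1}},\bar\beta_n)}{\pi_n(1/h_{n,\theta_{n-1}})}-\phi_n(u_{n,\theta_{n-1}}).$$
By (11), $\|r_n\|_p\le Cp^2$. Taking differences in $n$ gives the decomposition. ∎

### A.3 Proof of Theorem 2

Let $V_n=\pi_n(\bar\beta_n^{\otimes2})$ and $\Gamma_n=\mathbb E_{n-1}M_n^{\otimes2}$. In this subsection, random $O(\cdot)$ terms are measured in $\|\cdot\|_1$. Equation (13) below explains why the missing information appears: variance added to the lineages either increases their spread or passes into the motion of their mean.

**Lemma A.5 (Variance balance).** *Along any slow sequence, $\|V_n\|_2\le CN$, $\|V_n-V_{n-1}\|_2\le C\sqrt N$, and*
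$$\mathbb E_{n-1}V_n+\Gamma_n=V_{n-1}+\nu_n(e_n^{\otimes2})+O(N^{-1/2}),\tag{13}$$
$$\Gamma_n=N^{-1}\nu_n(w_n)V_{n-1}+O(N^{-1/2}).\tag{14}$$

*Proof.* By Lemma A.3, (10) and Cauchy–Schwarz, $B_k=\bar\beta_k^{\otimes2}$ satisfies the hypotheses of Lemma A.4 with $p=2$ and $A=C\sqrt N$. This bounds $V_n$. The increment bound follows from Lemma A.1, (6) and
$$V_n-V_{n-1}=\pi_n(B_n-B_{n-1})+(\pi_n-\nu_n)(B_{n-1})+(\pi_{n-1}^+-\pi_{n-1})(B_{n-1}).$$

For (13), apply $\mathbb E_{n-1}$ to the identity
$$V_n+(m_n-m_{n-1})^{\otimes2}=\pi_n\big((\bar\beta_{n-1}+e_n+d_n)^{\otimes2}\big).$$
The left side becomes $\mathbb E_{n-1}V_n+\Gamma_n+b_n^{\otimes2}$. On the right, the square of $\bar\beta_{n-1}$ contributes $V_{n-1}+O(N^{-1/2})$, by (12). The cross terms contribute at most $CN^{-1}\pi_{n-1}|\bar\beta_{n-1}|=O(N^{-1/2})$, by (4) and the last claim of Lemma A.1. The remaining square contributes $\nu_n(e_n^{\otimes2})+O(1/N)$.

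For (14), let $\Lambda=N^{-1}\sum_iw_n^i(\beta_n^i-\nu_n(\beta_n))$ and $\bar w=N^{-1}\sum_iw_n^i$. Then $\Lambda=\bar w\,(m_n-\nu_n(\beta_n))$ and $\mathbb E_{n-1}\Lambda=0$. Since $\|\bar w-1\|_4\le CN^{-1/2}$, (9) gives $\|M_n-\Lambda\|_2\le CN^{-1/2}$. Therefore
$$\Gamma_n=N^{-1}\nu_n\big(w_n(\beta_n-\nu_n(\beta_n))^{\otimes2}\big)+O(N^{-1/2})=N^{-1}\nu_n(w_nB_{n-1})+O(N^{-1/2}).$$
The second equality holds because $\beta_n-\nu_n(\beta_n)-\bar\beta_{n-1}$ has bounded moments. Now use (11), together with $\nu_n(B_{n-1})=V_{n-1}+O(1)$. ∎

**Lemma A.6 (Current marginals).** *Along any slow sequence, for non-random $\vartheta$ and $f(x_{n-1},x_n)$ with $|f|\le1$,*
$$\|\nu_n(f)-(\sigma_{n-1,\vartheta}\otimes\bar Q_{n,\vartheta})(f)\|_2\le C\Big(\rho^n+N^{-1/2}+\sum_{k=0}^{n-1}\rho^{n-k}\big\|1\wedge|\theta_k-\vartheta|\big\|_2\Big).$$

*Proof.* Let $f^k(x)$ be the expectation of $f$ given $x_k=x$ under the kernels $\bar Q_{\cdot,\vartheta}$. Then $\operatorname{osc}f^k\le C\rho^{n-k}$. For $1\le k<n$, Lemma A.1, (6) and (7) give
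$$\|\pi_k(f^k)-\pi_{k-1}(f^{k-1})\|_2\le C\rho^{n-k}\big(N^{-1/2}+\|1\wedge|\theta_{k-1}-\vartheta|\|_2\big).$$
The bound with $k=n$ holds for $\nu_n(f)-\pi_{n-1}(f^{n-1})$. Sum these bounds, and note that $|\pi_0(f^0)-\sigma_{0,\vartheta}(f^0)|\le C\rho^n$. ∎

*Completion of the proof of Theorem 2.* By Theorem 1 and Proposition 1,
$$\Big\|\mathcal E_n-\sum_{k\le n}M_k\Big\|_2\le C(1+n/N).\tag{15}$$
Orthogonality of the $M_k$ gives the first assertion. In both limiting regimes, the right side of (15) is $o(\sqrt n)$. It therefore suffices to find the limit of $n^{-1}\sum_{k\le n}\mathbb E^Y\Gamma_k$.

Since $\nu_k(1/w_k)=1$, we have $\nu_k(w_k)=\nu_k(g_\theta h_{k,\theta})\,\nu_k(1/(g_\theta h_{k,\theta}))$. By Lemma A.6, $\nu_k(w_k)$ and $\nu_k(e_k^{\otimes2})$ are within $C(N^{-1/2}+\rho^k)$ of $\chi_k$ and $J_k$ in $\|\cdot\|_2$. With $v_k=\mathbb E^YV_k$, Lemma A.5 yields
$$\sum_{k\le n}\mathbb E^Y\Gamma_k=\sum_{k\le n}J_k-v_n+O(1+nN^{-1/2}),\tag{16}$$
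$$v_k=(1-\chi_k/N)\,v_{k-1}+J_k+O(N^{-1/2}+\rho^k).\tag{17}$$
The sequences $J_k$ and $\chi_k$ are bounded, stationary and ergodic. If $n\gg N$, the result follows from (16), the bound $|v_n|\le CN$ and the ergodic theorem.

If $n/N\to t$, the ergodic theorem gives $\prod_{j=k+1}^n(1-\chi_j/N)=e^{-\chi(n-k)/N}+o(1)$ almost surely, uniformly in $k\le n$. Solving (17) from $v_0=0$ and summing by parts,
$$\frac{v_n}N=\frac1N\sum_{k\le n}J_k\,e^{-\chi(n-k)/N}+o(1)\longrightarrow\frac{1-e^{-\chi t}}{\chi}\,J.$$
Substituting into (16) finishes the proof. ∎

### A.4 Proof of Theorem 3

**An auxiliary slow system.** Using the same random numbers, run (2)–(3) but skip the parameter update whenever $\gamma_n|G_n|>1/N$. This system is slow, so Theorem 1 applies to each of its filters. From now on $M_n,b_n,r_n$ denote averages over the $K$ filters.

We have $\|G_n\|_p\le Cp^2$ for all $p\ge2$. Optimising Markov's inequality over $p$ gives $\mathbb P(|G_n|>z)\le Ce^{-c\sqrt z}$. For $c_0$ small enough, A4 then implies that update $n$ is skipped with probability at most $C(nN)^{-4}$. The auxiliary and original systems therefore agree up to time $T$, except with probability $CN^{-4}$. Since $\nabla\ell$ is bounded, it suffices to prove the theorem for the auxiliary system.

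**The noise in the data.** Let $\tilde\zeta_k=\zeta_k-\nabla\ell$ and $\mathsf E_n=\mathbb E[\,\cdot\mid Y_{\le n}]$. Define
$$D_n(\theta)=\sum_{k\in\mathbb Z}(\mathsf E_n-\mathsf E_{n-1})\tilde\zeta_k(\theta),\qquad R_n(\theta)=\sum_{k\in\mathbb Z}\big(\mathbf 1_{k\le n}\tilde\zeta_k(\theta)-\mathsf E_n\tilde\zeta_k(\theta)\big).$$
The summands and their Lipschitz constants are $O(\rho^{|n-k|})$. This follows from Proposition 1 for $k\le n$, and from A3 for $k>n$. Hence $D_n$ and $R_n$ are uniformly bounded and Lipschitz, $\mathsf E_{n-1}D_n(\theta)=0$, and
$$\zeta_n=\nabla\ell+D_n+R_n-R_{n-1}.\tag{18}$$
The parameter $\theta_{n-1}$ depends only on $Y_{1:n-1}$ and on random numbers independent of the data. So $D_n(\theta_{n-1})$ is a martingale difference for the filtration generated by $Y_{\le n}$ and all those random numbers.

Put $r_n'=r_n+R_n(\theta_n)$ and $b_n'=b_n+R_n(\theta_{n-1})-R_n(\theta_n)$. Then
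$$G_n=\nabla\ell(\theta_{n-1})+D_n(\theta_{n-1})+M_n+b_n'+r_n'-r_{n-1}',\tag{19}$$
with $\|r_n'\|_p\le Cp^2$ and, by slowness, $\|b_n'\|_p\le Cp^2/N$.

**Ascent.** Write $\nabla_n=\nabla\ell(\theta_n)$ and $\theta_n-\theta_{n-1}=\gamma_n(G_n-G_n^{\mathrm{skip}})$, where $G_n^{\mathrm{skip}}=G_n\mathbf 1\{\gamma_n|G_n|>1/N\}$. Hölder's inequality gives $\mathbb E|G_n^{\mathrm{skip}}|^2\le C/N^2$.

Expand $\ell$ to second order and insert (19). Both martingale terms have zero expectation, and Young's inequality handles $b_n'-G_n^{\mathrm{skip}}$. We obtain
$$\mathbb E\ell(\theta_n)-\mathbb E\ell(\theta_{n-1})\ge\frac{\gamma_n}2\mathbb E|\nabla_{n-1}|^2-\frac{C\gamma_n}{N^2}-C\gamma_n^2+\gamma_n\mathbb E\langle\nabla_{n-1},r_n'-r_{n-1}'\rangle .$$
After summation by parts, the last terms add up in absolute value to at most
$$C\gamma_1+\sum_{n<T}\mathbb E\big|\langle\gamma_n\nabla_{n-1}-\gamma_{n+1}\nabla_n,r_n'\rangle\big|\le C\gamma_1+C\sum_{n<T}\big(\gamma_n-\gamma_{n+1}+\gamma_n^2\big).$$
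Since $\ell$ and $\gamma_1$ are bounded, summing over $n\le T$ proves the theorem. ∎

### A.5 Proof of Theorem 4

Write $\gamma=T^{-\kappa_2}$. A4 holds for large $T$, so we may again work with the auxiliary system. With probability tending to one, it skips no update.

**Localisation.** Let $\epsilon_n=G_n-\nabla\ell(\theta_{n-1})$ and $z_n=\gamma\sum_{k=1}^n(\mathrm{Id}-\gamma H)^{n-k}\epsilon_k$. In (19), apply Burkholder's inequality to each of the two martingales, the triangle inequality to $b'$, and summation by parts to $r'$. This gives
$$(\mathbb E|z_n|^p)^{1/p}\le C_p(\sqrt\gamma+N^{-1}+\gamma)\le C_p\sqrt\gamma .$$
Choose $\kappa$ with $\max\{1/2,\,2\kappa_2-1\}<\kappa<\kappa_2$, and let $z_*=T^{-\kappa/2}$. A union bound with $p$ large shows that $\max_{n\le T}|z_n|\le z_*$ with probability tending to one.

Suppose that this holds and that no update is skipped. Let $\mu_H$ be the least eigenvalue of $H$. By A5, $y_n=\theta_n-\theta_\star-z_n$ satisfies
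$$|y_n|\le(1-\gamma\mu_H)|y_{n-1}|+C\gamma(|y_{n-1}|^2+z_*^2).$$
For $\delta$ small and $T$ large, induction gives $|y_n|\le\delta(1-\gamma\mu_H/2)^n+Cz_*^2$. Since $\gamma T_0\ge T^{(1-\kappa_2)/2}$, it follows that $|\theta_n-\theta_\star|\le2z_*$ for $T_0\le n\le T$. In particular,
$$\frac1T\sum_{n<T}\mathbb E\big(1\wedge|\theta_n-\theta_\star|^2\big)\to0.\tag{20}$$

**Linearisation.** On the same event, summing (3) over $T_0<n\le T$ gives
$$H(\bar\theta_T-\theta_\star)=\frac1{T-T_0}\sum_{T_0<n\le T}\epsilon_n+O\Big(\frac{z_*}{\gamma T}+z_*^2\Big).$$
The remainder is $o(T^{-1/2})$ by the choice of $\kappa$. The terms $b'$ and $r'$ contribute $O_{\mathbb P}(N^{-1}+T^{-1})=o_{\mathbb P}(T^{-1/2})$. By (20) and martingale orthogonality, we may replace $D_n(\theta_{n-1})$ by $D_n(\theta_\star)$. We may also restore the first $T_0=o(T)$ martingale terms. Thus
$$\sqrt T\,H(\bar\theta_T-\theta_\star)=\frac1{\sqrt T}\sum_{n\le T}D_n(\theta_\star)+\frac1{\sqrt T}\sum_{n\le T}M_n+o_{\mathbb P}(1).\tag{21}$$

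**The Monte Carlo covariance.** For a single filter, summing (13) gives
$$\frac1T\sum_{n\le T}\Gamma_n=\frac1T\sum_{n\le T}\nu_n(e_n^{\otimes2})-\frac{V_T}T+\frac1T\sum_{n\le T}(V_n-\mathbb E_{n-1}V_n)+O(N^{-1/2}).$$
By Lemma A.5, the second and third terms are $O(N/T)$ and $O(\sqrt{N/T})$ in $L^1$. The first converges in $L^1$ to $J(\theta_\star)$, by Lemma A.6, (20), the Lipschitz continuity of $e_{n,\theta}$ in $\theta$, and the ergodic theorem. The $K$ filters move independently given $\mathcal F_{n-1}$. Hence the average conditional covariance of the martingale differences $M_n$ in (21) tends to $J(\theta_\star)/K$ in $L^1$.

**The joint limit.** Every subsequence has a further subsequence along which this convergence holds conditionally on almost every data sequence. The fourth moments of $M_n$ are bounded uniformly in the data. The martingale central limit theorem therefore gives
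$$\mathbb E^Y\exp\Big(\mathrm i\Big\langle v,T^{-1/2}\sum_{n\le T}M_n\Big\rangle\Big)\longrightarrow\exp\Big(-\frac{v^\top J(\theta_\star)v}{2K}\Big)\quad\text{in probability}.$$
The first sum in (21) is a function of the data alone. Its terms are bounded, stationary and ergodic martingale differences, with covariance $\Sigma(\theta_\star)$ by (18) and Proposition 1. It therefore converges in law to $\mathcal N(0,\Sigma(\theta_\star))$. Conditioning on the data in the characteristic function of (21) gives the limit $\mathcal N(0,\Sigma(\theta_\star)+J(\theta_\star)/K)$. ∎

## B The well-specified case

Suppose that $(X_n,Y_n)_{n\in\mathbb Z}$ is the stationary model with parameter $\theta_\star$. By A1, the latent chain satisfies Doeblin's condition, which gives A3.

Apply the score and information identities to $p_\theta(Y_{1:n}\mid X_0)$ at $\theta_\star$, divide by $n$, and use item 2 of Proposition 1. This gives $\nabla\ell(\theta_\star)=0$ and $-\nabla^2\ell(\theta_\star)=\Sigma(\theta_\star)=:I$.

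Let $I_c=\mathbb E\,s_{\theta_\star}(X_0,X_1,Y_1)^{\otimes2}$. By the definition of $e_{k,\theta}$,
$$\sum_{k=1}^ns_{\theta_\star}(X_{k-1},X_k,Y_k)=\sum_{k=1}^n\zeta_k(\theta_\star)+\sum_{k=1}^ne_{k,\theta_\star}(X_{k-1},X_k)+O(1).$$
The left side is a martingale with covariance $nI_c$. The finite-horizon posterior kernels converge uniformly by Appendix A.1, so given all the data, $X$ is Markov with kernels $\bar Q_{k,\theta_\star}$ and marginals $\sigma_{k,\theta_\star}$. By (4), the last sum is conditionally centred, with conditional covariance $\sum_kJ_k(\theta_\star)$. It is therefore uncorrelated with $\sum_k\zeta_k(\theta_\star)$. Taking covariances and dividing by $n$ gives $I_c=I+J(\theta_\star)$. This is the missing information identity (Louis, 1982), and it yields (5).
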